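\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}

\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Multi-Valued Heterogeneous Differential Privacy via Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the extension of a differentially private (DP) mechanism from the boundary of a dataset graph to the whole graph, where each edge has its own privacy level. For binary queries, Torkamani et al.\ find the unique optimal extension in time $\mathcal{O}(|V|^3|E|)$. For $q\geq 3$ answers, optimal extensions were known only for a constant privacy level and a homogeneous boundary. We prove the extension theorem for every $q$, with neither kind of homogeneity and in time $\mathcal{O}(q(|E|+|V|\log|V|))$, provided that the prescribed error probabilities do not exceed an explicit threshold. The threshold is exact for every $q$ and every set of admissible privacy levels. It is $1$ for $q=2$, so the binary theorem is recovered in full. For $q\geq3$ and unrestricted levels it is $\sqrt{q-2}/(q-1)$. Above this value an optimal extension need not exist, and deciding extendibility is as hard as general linear programming.
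\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dwork} asks that a randomized answer to a query have nearly the same distribution on neighboring datasets, with a parameter $\varepsilon$ bounding the difference. A single $\varepsilon$ is often too rigid, and personalized DP \cite{personalized} and metric DP \cite{dmetric} allow it to vary. In each case, the designer wants the true answer to be returned as often as the constraints permit.

D'Oliveira, M\'edard and Sadeghi \cite{colorings} approached this goal through the graph of neighboring datasets. The mechanism is prescribed at the \emph{boundary}, where the true answer changes, and is then extended so as to be optimal at all other datasets simultaneously. Torkamani, Ebrahimi, Sadeghi, D'Oliveira and M\'edard \cite{source} solved this problem for binary queries with arbitrary boundary values and a separate privacy level on each edge. Their main theorem states that a unique optimal extension exists whenever any DP extension does, and their algorithm finds it in time $\mathcal{O}(|V|^3|E|)$. In \cite{binary}, they treated binary queries under a constant pair $(\varepsilon,\delta)$, with the mechanism prescribed on a set that only needs to meet each boundary edge.

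Less is known for more than two answers. Zhou et al.\ \cite{rainbow} constructed optimal extensions for three answers, and Gu et al.\ \cite{gu} for any number. Both works require constant privacy parameters, and identical distributions at all boundary datasets that rank the answers in the same way. An example in \cite{gu} shows that their theorem, which concerns a dominance order on ranked answers, fails without the second requirement. For general output spaces, Borgs et al.\ \cite{borgs} extend any pure DP mechanism at the cost of doubling $\varepsilon$. Liu and Qiu \cite{liu} give conditions under which local extension steps combine into a private mechanism. Neither of these two results gives optimality.

This paper improves the main theorem of \cite{source} in two ways. First, we prove it for \emph{any number of answers}, with no homogeneity assumption and no loss of privacy, under an upper bound on the prescribed error probabilities. The bound is vacuous for binary queries, and we show that it is the best possible in all other cases. Second, our algorithm runs in \emph{nearly linear time} in the size of the graph. For unrestricted privacy levels, we also show that any relaxation of the bound turns a shortest-path problem into general linear programming. For binary queries, we further obtain a common generalization of the extension theorems for DP in \cite{source} and \cite{binary}.

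Sections \ref{sec:graphs} and \ref{sec:hdp} set up the model. Section \ref{sec:main} states the results and explains where the threshold comes from. The algorithm and all proofs are in Section \ref{sec:technical}.

\section{Mechanisms and Utility via Graphs}\label{sec:graphs}

Datasets are the vertices of a finite connected simple graph $\mathcal{G}(V,E)$, and $u\sim v$ means that $u$ and $v$ are adjacent. The query is a map $T:V\to Q=\{1,\dots,q\}$, where $q\geq2$. An answer $j\neq T(v)$ is \emph{wrong} at $v$.

\begin{definition}[Mechanism and error]
A mechanism $p$ on a set $S\subseteq V$ assigns to each $v\in S$ a probability vector $p(v)=(p_1(v),\dots,p_q(v))$. Its \emph{error} at $v$ is $\err_p(v)=1-p_{T(v)}(v)$. An \emph{extension} of $p$ is a mechanism on $V$ that agrees with $p$ on $S$.
\end{definition}

\begin{definition}[Boundary set \cite{source}]
The set $\partial_T(\mathcal{G})$ consists of the endpoints of all edges $(u,v)$ with $T(u)\neq T(v)$.
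\end{definition}

Unless we say otherwise, $p$ is prescribed on a nonempty set $S\supseteq\partial_T(\mathcal{G})$, as in \cite{source}. Our hypothesis involves only the part of $S$ that touches the rest of the graph.

\begin{definition}[Rim]
The \emph{rim} $R$ is the set of vertices of $S$ with a neighbor outside $S$. The \emph{rim error} of $p$ is $\max_{u\in R}\err_p(u)$, or $0$ if $R$ is empty. We write $W=R\cup(V\setminus S)$.
\end{definition}

If an edge has an endpoint outside $S$, then both of its endpoints lie in $W$ and they have the same true answer.

\section{Heterogeneous Privacy and Optimal Extensions}\label{sec:hdp}

Each edge carries a privacy level $\varepsilon(u,v)=\varepsilon(v,u)\geq0$. Let $d$ be the shortest-path distance with these levels as edge lengths.

\begin{definition}[Heterogeneous DP \cite{source}]
A mechanism $p$ on $V$ is $\varepsilon(\cdot)$-DP, or simply DP, if
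\begin{equation}\label{eq:dp}
p_j(u)\leq e^{\varepsilon(u,v)}p_j(v)\quad\text{for all } u\sim v,\ j\in Q.
\end{equation}
\end{definition}

Summing \eqref{eq:dp} gives the usual inequality for every event. Allowing an additive term $\delta(u,v)=\delta(v,u)\geq 0$ in the inequality for each event defines $(\varepsilon(\cdot),\delta(\cdot))$-DP.

\begin{definition}[Optimal extension]
A DP extension $p^*$ of $p$ is \emph{optimal} if $\err_{p^*}(v)\leq\err_{p'}(v)$ for every DP extension $p'$ and every $v$. It is \emph{strongly optimal} if $p^*_j(v)\leq p'_j(v)$ for all such $p'$ and $v$ and all $j\neq T(v)$.
\end{definition}

For $q=2$, both notions are optimality in the order $\leq_T$ of \cite{source}. A strongly optimal extension is the only optimal one, since any optimal extension has wrong probabilities that are at least as large and have the same sum. It also minimizes every expected loss for which the true answer is the cheapest. In particular, it is optimal in the dominance order of \cite{gu} for all rankings that put the true answer first.

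Finally, we fix a nonempty set $\mathcal{E}\subseteq(0,\infty)$ of \emph{admissible levels} that contains every nonzero value of $\varepsilon(\cdot)$. Standard DP has $\mathcal{E}=\{\varepsilon\}$, and $\mathcal{E}=(0,\infty)$ is no restriction. Put $\varepsilon_0=\inf\mathcal{E}$. Let $\mathcal{D}$ be the set of finite sums of elements of $\mathcal{E}$, with repetitions allowed and including the empty sum $0$. Every distance $d(u,v)$ lies in $\mathcal{D}$.

\section{Main Results}\label{sec:main}

Define
\[
\theta(\varepsilon)=\frac{e^{\varepsilon}}{1+e^{\varepsilon}},\qquad
g(a)=\frac{e^{a}+(q-2)e^{-a}}{q-1}.
\]
Our threshold is $\beta^*(2,\mathcal{E})=1$ and
\begin{equation}\label{eq:threshold}
\beta^*(q,\mathcal{E})=\theta(\varepsilon_0)\inf_{a\in\mathcal{D}}g(a),\qquad q\geq3.
\end{equation}
Running times count arithmetic operations and comparisons, with the numbers $e^{\varepsilon(u,v)}$ and $p_j(u)$ as input.

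\begin{theorem}\label{thm:main}
Let $q\geq2$, and let $p$ have rim error at most $\beta^*(q,\mathcal{E})$. In time $\mathcal{O}(q(|E|+|V|\log|V|))$, Algorithm \ref{algo} decides whether $p$ has an $\varepsilon(\cdot)$-DP extension. If it does, the algorithm returns a strongly optimal extension, which is therefore the unique optimal one.
\end{theorem}

For $q=2$ this is \cite[Theorem 1]{source} with a smaller running time. For $q\geq3$, two cases of \eqref{eq:threshold} are worth recording.

With unrestricted levels, $g$ is minimized at $e^a=\sqrt{q-2}$, and the threshold is
\[
\beta_q=\frac{\sqrt{q-2}}{q-1}.
\]
This is a lower bound on $\beta^*(q,\mathcal{E})$ for every $\mathcal{E}$.

If $e^{\varepsilon_0}\geq q-2$, which always holds for $q=3$, then $g\geq1$ on $\mathcal{D}$ and the threshold is $\theta(\varepsilon_0)\geq1/2$. If moreover $e^{\varepsilon_0}\geq q-1$, the theorem covers every $p$ that is at least as accurate on the rim as a uniform guess.

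For large $q$ and small $\varepsilon_0$, the hypothesis may require $S$ to include a margin around the boundary. It cannot be weakened to any larger bound.

\begin{theorem}\label{thm:sharp}
Let $q\geq3$, let $\mathcal{E}$ be arbitrary, and let $\beta>\beta^*(q,\mathcal{E})$. Each of the following occurs on some tree with levels in $\mathcal{E}$, with $S=\partial_T(\mathcal{G})$ and rim error at most $\beta$.
\begin{enumerate}
\item[(a)] $p$ has a DP extension, but no optimal extension.
\item[(b)] The restriction of $p$ to any two vertices of $S$ has a DP extension, but $p$ has none.
\end{enumerate}
\end{theorem}

Extendibility can always be written as a system of linear inequalities. Above $\beta_q$, every such system arises in this way.

\begin{theorem}\label{thm:lp}
Fix $q\geq3$ and $\beta>\beta_q$. Take a system of linear inequalities with integer data and $N$ nonzero coefficients. With $\mathcal{O}(N)$ operations on rationals of polynomial size, one can construct an instance with $\mathcal{O}(N)$ vertices and edges, $S=\partial_T(\mathcal{G})$ and rim error at most $\beta$, which has a DP extension if and only if the system is feasible.
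\end{theorem}

Thus, deciding extendibility in the time of Theorem \ref{thm:main} for a single $\beta>\beta_q$ would decide the feasibility of every linear program in $\mathcal{O}(N\log N)$ operations. Itai \cite{itai} proved a completeness result of a similar kind for two-commodity flow.

\subsection{Strongest Induced Lower Bounds}

The method of \cite{source} propagates upper bounds on the probability of the true answer. For $q\geq3$ this one number no longer determines the mechanism, so we propagate a lower bound for each answer:
\begin{equation}\label{eq:envelope}
\ell_j(v)=\max_{u\in S}e^{-d(u,v)}p_j(u),\quad
L(v)=\sum_{j\neq T(v)}\ell_j(v).
\end{equation}
On a logarithmic scale, $\ell_j$ is McShane's envelope for Lipschitz extension \cite{mcshane}. The factor of two in \cite{borgs} comes from normalizing the corresponding upper envelopes. Instead of normalizing, we give all remaining mass to the true answer:
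\begin{equation}\label{eq:pstar}
p^*_j(v)=\begin{cases}\ell_j(v), & j\neq T(v),\\ 1-L(v), & j=T(v).\end{cases}
\end{equation}
The difficulty is that $1-L$ need not satisfy \eqref{eq:dp}. Different wrong answers can receive their bounds from different rim vertices, so $L$ can exceed every prescribed error.

\subsection{Outline of the Proofs}

For $q\geq3$, the argument has the following steps.
\begin{itemize}
\item \textbf{Checking compatibility:} An extension can exist only if $\ell_j=p_j$ on $S$ for all $j$. This is tested with $q$ shortest-path computations.
\item \textbf{Bounding the accumulated error:} Under this condition, $L$ exceeds the rim error by a factor of at most $1/\inf_{\mathcal{D}}g$.
\item \textbf{Privacy and optimality:} While $L\leq\theta(\varepsilon_0)$, the constraints on the true answer follow from those on the wrong answers. Then \eqref{eq:pstar} is DP and meets all the lower bounds.
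\item \textbf{Beyond the threshold:} A vertex whose error exceeds $\theta(\varepsilon)$ forces extra error on a neighbor across an edge of level $\varepsilon$. The extra mass can be put on different wrong answers, and other vertices can disagree about the best choice.
\end{itemize}

\section{Technical Statements and Proofs}\label{sec:technical}

\subsection{Propagation Along Edges}

The first lemma is a form of \cite[Lemma 3]{source} for many answers.

\begin{lemma}\label{lem:edge}
Let $u\sim v$ have the same true answer, and let the edge have level $\varepsilon$. Suppose that \eqref{eq:dp} holds in both directions for each wrong answer, and that both errors are at most $\theta(\varepsilon)$. Then \eqref{eq:dp} holds in both directions for the true answer.
\end{lemma}

\begin{IEEEproof}
Put $\lambda=e^\varepsilon$, and let $x,y$ be the two errors in either order. Expanding both sides verifies the identity
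\begin{multline}\label{eq:identity}
\lambda(1-x)-(1-y)\\
=\Big(y-\frac{x}{\lambda}\Big)+(\lambda-1)\Big(1-\frac{x}{\theta(\varepsilon)}\Big).
\end{multline}
Summing \eqref{eq:dp} over the wrong answers gives $x\leq\lambda y$. Hence both terms on the right are nonnegative.
\end{IEEEproof}

The next lemma is Dijkstra's algorithm in the general form due to Knuth \cite{knuth}. Algorithm 1 of \cite{source} is a single-source version. We start from all of $S$ at once.

\begin{lemma}\label{lem:dijkstra}
Let $I$ be an interval and $f:S\to I$, where $S\neq\emptyset$. For each ordered pair $u\sim v$, let $F_{uv}:I\to I$ be nondecreasing with $F_{uv}(x)\geq x$. Among the functions $h:V\to I$ with $h\leq f$ on $S$ and $h(v)\leq F_{uv}(h(u))$ for all $u\sim v$, there is a pointwise largest one. It can be found in time $\mathcal{O}(|E|+|V|\log|V|)$, counting an evaluation of $F_{uv}$ as one step.
\end{lemma}

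\begin{IEEEproof}
Start with keys $f$ on $S$ and $+\infty$ elsewhere. Repeatedly remove a vertex $u$ of least key and call that key $h(u)$. Then lower the key of each remaining neighbor $v$ to $F_{uv}(h(u))$, if this is smaller.

Since $F_{uv}(x)\geq x$, the removed keys are nondecreasing. If $u$ is removed before its neighbor $v$, the update ensures $h(v)\leq F_{uv}(h(u))$. Otherwise $h(v)\leq h(u)\leq F_{uv}(h(u))$. So $h$ satisfies the constraints. By monotonicity and induction on the updates, any function satisfying them lies below the keys at all times, and hence below $h$. A Fibonacci heap \cite{fibonacci} gives the running time.
\end{IEEEproof}

\subsection{The Binary Case}

For $q=2$ we prove more than Theorem \ref{thm:main} requires. The next statement combines the heterogeneous levels of \cite{source} with the approximate privacy and the smaller sets $S$ of \cite{binary}.

\begin{theorem}\label{thm:binary}
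Let $q=2$, and let $S\neq\emptyset$ contain an endpoint of every edge $(u,v)$ with $T(u)\neq T(v)$. In time $\mathcal{O}(|E|+|V|\log|V|)$, one can decide whether $p$ has an $(\varepsilon(\cdot),\delta(\cdot))$-DP extension and, if so, find the unique optimal one.
\end{theorem}

\begin{IEEEproof}
For an edge with parameters $(\varepsilon,\delta)$, take the upper bound function of \cite{binary},
\[
F_{uv}(x)=\min\{1,\ e^{\varepsilon}x+\delta,\ 1-e^{-\varepsilon}(1-x-\delta)\}.
\]
It satisfies the hypotheses of Lemma \ref{lem:dijkstra} on $[0,1]$. The mechanism $(h,1-h)$ is private exactly when $h(v)\leq F_{uv}(h(u))$ for all ordered pairs $u\sim v$, and the same holds for $(1-h,h)$.

For $j=1,2$, let $h_j$ be given by Lemma \ref{lem:dijkstra} with $f=p_j$. Every private extension $p'$ has $p'_j\leq h_j$. So one can exist only if $h_j=p_j$ on $S$ for both $j$. In that case, $(h_1,1-h_1)$ and $(1-h_2,h_2)$ are both private extensions. Let $p^*$ equal the first where $T=1$ and the second where $T=2$.

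The two extensions agree on $S$, and $S$ meets every edge on which $T$ changes. Hence, on each edge, $p^*$ coincides at both endpoints with one of them, and so $p^*$ is private. It is strongly optimal because $p^*_{T(v)}(v)=h_{T(v)}(v)$ for all $v$.
\end{IEEEproof}

\subsection{The General Case}

From now on $q\geq3$.

\begin{definition}[Compatibility]
We call $p$ \emph{compatible} if $p_j(u)\leq e^{d(u,v)}p_j(v)$ for all $u,v\in S$ and $j\in Q$. Equivalently, $\ell_j=p_j$ on $S$ for all $j$.
\end{definition}

The triangle inequality gives
\begin{equation}\label{eq:lip}
\ell_j(u)\geq e^{-d(u,v)}\ell_j(v)\quad\text{for all }u,v\in V.
\end{equation}
Applying \eqref{eq:dp} along shortest paths shows that every DP extension $p'$ satisfies
\begin{equation}\label{eq:lower}
p'_j(v)\geq\ell_j(v)\quad\text{for all }v\in V,\ j\in Q.
\end{equation}
In particular, compatibility is necessary for extendibility.

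\begin{lemma}\label{lem:accumulate}
Let $p$ be compatible with rim error at most $\beta$. Then $L(v)\inf_{\mathcal{D}}g\leq\beta$ for every $v\in W$.
\end{lemma}

\begin{IEEEproof}
For $v\in R$, use $L(v)=\err_p(v)$ and $g(0)=1$. Now let $v\notin S$. Choose a wrong answer $j$ for which $x=\ell_j(v)$ is largest, so that $x\geq L(v)/(q-1)$.

Take $u_0\in S$ attaining the maximum that defines $\ell_j(v)$, and let $u$ be the last vertex in $S$ on a shortest path from $u_0$ to $v$. Compatibility gives $p_j(u)\geq e^{-d(u_0,u)}p_j(u_0)$, so $u$ also attains the maximum. Every edge of the path after $u$ has an endpoint outside $S$. Therefore $u\in R$ and $T(u)=T(v)$.

Put $a=d(u,v)\in\mathcal{D}$. Then $p_j(u)=e^ax$. For each other wrong answer $i$, \eqref{eq:lip} gives $p_i(u)=\ell_i(u)\geq e^{-a}\ell_i(v)$. Thus
\[
\beta\geq\err_p(u)\geq e^ax+e^{-a}(L(v)-x)\geq L(v)g(a),
\]
where the last step uses $e^a\geq e^{-a}$ and $x\geq L(v)/(q-1)$.
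\end{IEEEproof}

\begin{lemma}\label{lem:candidate}
If $p$ is compatible and $L\leq\theta(\varepsilon_0)$ on $W$, then \eqref{eq:pstar} defines a strongly optimal extension of $p$.
\end{lemma}

\begin{IEEEproof}
By compatibility, $p^*=p$ on $S$, and \eqref{eq:dp} holds on edges inside $S$. Outside $S$ we have $L<1$, so $p^*(v)$ is a probability vector.

Any other edge joins two vertices of $W$ with the same true answer. On it, the wrong answers satisfy \eqref{eq:dp} by \eqref{eq:lip}. If its level $\varepsilon$ is zero, the two distributions are therefore equal. Otherwise $\varepsilon\geq\varepsilon_0$, both errors are at most $\theta(\varepsilon_0)\leq\theta(\varepsilon)$, and Lemma \ref{lem:edge} applies. So $p^*$ is DP. Strong optimality follows from \eqref{eq:lower}.
\end{IEEEproof}

\begin{algorithm}[t]
\caption{The optimal extension}\label{algo}
\KwIn{$\mathcal{G}$, $\varepsilon(\cdot)$, $T$, and $p$ on $S\supseteq\partial_T(\mathcal{G})$.}
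\eIf{$q=2$}{
Compute $h_1,h_2$ as in Theorem \ref{thm:binary}, with $\delta=0$\;
\If{$h_j(u)\neq p_j(u)$ for some $j$ and $u\in S$}{\Return ``no extension''\;}
\Return $p^*$ with $p^*_{T(v)}(v)=h_{T(v)}(v)$\;
}{
Compute $\ell_1,\dots,\ell_q$ by Lemma \ref{lem:dijkstra}\;
\If{$\ell_j(u)\neq p_j(u)$ for some $j$ and $u\in S$}{\Return ``no extension''\;}
\Return $p^*$ given by \eqref{eq:pstar}\;
}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:binary} covers $q=2$, so let $q\geq3$. If $p$ is not compatible, it has no DP extension, and the algorithm says so. If it is compatible, Lemma \ref{lem:accumulate} and \eqref{eq:threshold} give $L\leq\theta(\varepsilon_0)$ on $W$. The output is then correct by Lemma \ref{lem:candidate}.

It remains to bound the time. The function $\ell_j$ is the least one that is at least $p_j$ on $S$ and satisfies $\ell_j(v)\geq e^{-\varepsilon(u,v)}\ell_j(u)$ for all $u\sim v$. Hence Lemma \ref{lem:dijkstra} computes $-\ell_j$ when $I=[-1,0]$, $f=-p_j$ and $F_{uv}(x)=e^{-\varepsilon(u,v)}x$. There are $q$ such calls, and the remaining work is $\mathcal{O}(q|V|)$.
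\end{IEEEproof}

We also obtain a criterion that does not depend on $q$.

\begin{corollary}\label{cor:half}
Suppose that some DP extension of $p$ has error at most $\theta(\varepsilon_0)$ throughout $W$; error at most $1/2$ always suffices. Then Algorithm \ref{algo} returns a strongly optimal extension.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:lower}, $p$ is compatible and $L\leq\theta(\varepsilon_0)$ on $W$. Apply Lemma \ref{lem:candidate}.
\end{IEEEproof}

\subsection{Sharpness of the Threshold}

Put $k=q-1\geq2$. In the remaining constructions we take $T\equiv1$ and choose $S$ freely. To obtain $S=\partial_T(\mathcal{G})$ afterwards, attach to each $s\in S$ a new leaf $s'$ by an edge of admissible level, add $s'$ to $S$, and set $T(s')=2$ and $p(s')=p(s)$. This preserves the rim. Every DP mechanism on the old graph extends by copying its value from $s$ to $s'$, so the properties we prove are preserved as well.

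In this subsection, a distribution is described by its vector of wrong probabilities, indexed by $2,\dots,q$. We write $\mathbf{1}$ for the all-ones vector and $\mathbf{1}_j$ for a unit vector. Inequalities between vectors are coordinatewise.

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}]
\emph{Parameters.} Since $g(0)=1$, we can choose $a\in\mathcal{D}$ and $\varepsilon\in\mathcal{E}$ with $g(a)\leq1$ and $\theta(\varepsilon)g(a)<\beta$. Write $a=\varepsilon_1+\dots+\varepsilon_r$ with $\varepsilon_i\in\mathcal{E}$ and $r\geq0$. Replacing $\varepsilon$ by $\min\{\varepsilon,\varepsilon_1,\dots,\varepsilon_r\}$, we may assume that $\varepsilon\leq\varepsilon_i$ for $1\leq i\leq r$. By convexity, $g\leq1$ on $[0,a]$.

Put $\lambda=e^\varepsilon$ and $\theta=\theta(\varepsilon)$. For $X>\theta$, let
\[
m=\frac{X}{k\lambda},\qquad \Delta=(\lambda-1)\Big(\frac{X}{\theta}-1\Big)>0.
\]
Identity \eqref{eq:identity} gives
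\begin{equation}\label{eq:excess}
1-(km+\Delta)=\lambda(1-X).
\end{equation}
As $X$ decreases to $\theta$, we have $\Delta\to0$ and $km\to\theta/\lambda<\theta$. So, for $X$ close enough to $\theta$,
\begin{equation}\label{eq:choice}
\begin{gathered}
X<1,\qquad Xg(a)\leq\beta,\\
\Delta\leq(\lambda-1)m,\qquad km+2\Delta\leq\theta.
\end{gathered}
\end{equation}

\emph{Accumulating error.} Take a vertex $c$ with $k$ legs, one for each wrong answer. Each leg is a path with levels $\varepsilon_1,\dots,\varepsilon_r$. To the vertex of leg $j$ at distance $t$ from $c$, assign the vector with entry $e^tX/k$ at $j$ and $e^{-t}X/k$ elsewhere. Its error is $Xg(t)$. Put the tips of the legs in $S$ with these values; if $r=0$, the only tip is $c$. By \eqref{eq:lower}, every DP extension has error at least $X$ at $c$.

We check that these vectors satisfy \eqref{eq:dp} on the legs. This is clear for the wrong answers. On an edge of level $\varepsilon_i$, the errors $x,y$ in either order satisfy $y>e^{-\varepsilon_i}x$, because both exponentials in $g$ have positive coefficients. For $X=\theta$ we also have $x\leq\theta\leq\theta(\varepsilon_i)$, so the right side of \eqref{eq:identity} for this edge is strictly positive. It stays positive for $X$ close to $\theta$. Fix such an $X>\theta$ that satisfies \eqref{eq:choice}.

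\emph{Creating a conflict.} Attach a path $c,w_0,\dots,w_n$, where $\lambda^{-n}\leq\beta$. Add two branches $w_n,v_A,s_A$ and $w_n,v_B,s_B$. All new edges have level $\varepsilon$. Define
\[
A=m\mathbf{1}+\Delta\mathbf{1}_2,\qquad B=m\mathbf{1}+\Delta\mathbf{1}_3,
\]
and let $C$ be their coordinatewise maximum. By \eqref{eq:choice}, all entries of $A,B,C$ lie in $[m,\lambda m]$, and each of the three vectors has sum at most $\theta$. Add $s_A,s_B$ to $S$ with values $\lambda^{-n}A$ and $\lambda^{-n}B$. The rim error is at most $\beta$.

Let $P^A$ be the extension that uses the assigned vectors on the legs and
\begin{gather*}
P^A(w_i)=\lambda^{-i}A,\\
P^A(v_A)=\lambda^{-n-1}A,\qquad P^A(v_B)=\lambda^{-n-1}C.
\end{gather*}
Since $P^A(c)=\lambda m\mathbf{1}$, the wrong answers satisfy \eqref{eq:dp} on every new edge. The true answer does so by \eqref{eq:excess} on $(c,w_0)$, and by Lemma \ref{lem:edge} on the other new edges. So $P^A$ is DP. Exchanging the roles of $A$ and $B$ gives a DP extension $P^B$.

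We claim that no DP extension $P$ of the values at the tips has
\begin{equation}\label{eq:both}
P(v_A)=\lambda^{-n-1}A\quad\text{and}\quad P(v_B)=\lambda^{-n-1}B.
\end{equation}
Both vertices are at distance $(n+1)\varepsilon$ from $w_0$. So \eqref{eq:both} would give $P(w_0)\leq A$ and $P(w_0)\leq B$, and hence $\err_P(w_0)\leq km$. But $\err_P(c)\geq X$, so the constraint on the true answer and \eqref{eq:excess} give $\err_P(w_0)\geq km+\Delta$. This proves the claim.

\emph{Part (a).} Every DP extension has $P(v_A)\geq\lambda^{-n-1}A$, because of $s_A$. An optimal one has error at $v_A$ no larger than that of $P^A$, so equality holds. The same reasoning applies at $v_B$, and we obtain \eqref{eq:both}, a contradiction.

\emph{Part (b).} Delete $s_A,s_B$, and put $v_A,v_B$ in $S$ with the values \eqref{eq:both}. By the claim, there is no DP extension. A pair of prescribed vertices that omits $v_B$ is extended by $P^A$, and one that omits $v_A$ is extended by $P^B$. For the pair $\{v_A,v_B\}$, assign $\lambda^{-n-1}A$ to every vertex except $v_B$. This is DP by Lemma \ref{lem:edge}.
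\end{IEEEproof}

If $\beta>\theta(\varepsilon_0)$, we may take $a=0$ above, and then $P^A$ has error at most $\beta$ throughout $W$. So the constant $\theta(\varepsilon_0)$ in Corollary \ref{cor:half} is also the best possible.

\begin{remark}
For $\mathcal{E}=\{\varepsilon\}$, the failure in part (a) also occurs on a Hamming cube, with $S\supseteq\partial_T(\mathcal{G})$. Every finite median graph, and so every finite tree, is a retract of a cube \cite{bandelt}. That is, the tree is a subgraph of the cube, and some map $\varphi$ from the cube to the tree fixes the tree and sends neighbors to equal or adjacent vertices. Use $T\circ\varphi$, $\varphi^{-1}(S)$ and $p\circ\varphi$. The rim maps into the rim and DP extensions pull back, so an optimal extension on the cube would restrict to an optimal one on the tree.
\end{remark}

\begin{remark}
Approximate DP with three answers has no positive threshold that is valid for all parameters. Take $\varepsilon=0$ and $0<\delta\leq1/4$, and use the tree above with $r=n=0$. In units of $\delta$, prescribe $(2,2)$, $(0,3)$, $(3,0)$ at $c,s_A,s_B$. The values $(1,2)$, $(0,2)$, $(2,1)$ at $w_0,v_A,v_B$ give a private extension. An optimal $P$ would thus have error at most $2\delta$ at $v_A$. As $P_3(v_A)\geq2\delta$, this forces $P_2(v_A)=0$ and $P_2(w_0)\leq\delta$. By symmetry $P_3(w_0)\leq\delta$, while $c$ forces error at least $3\delta$ at $w_0$. So no optimal extension exists, although the rim error is only $4\delta$.
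\end{remark}

\subsection{Linear Programming Above the Threshold}

Fix $q\geq3$ and $\beta>\beta_q$. All constants below depend only on $q$ and $\beta$. We return to writing distributions with all $q$ coordinates. The first step is to force chosen distributions at vertices outside $S$.

\begin{lemma}\label{lem:anchor}
The point $x^*=(\frac12,\frac1{2k},\dots,\frac1{2k})$ has an open neighborhood $\mathcal{N}$ in the simplex with the following property. For each $x\in\mathcal{N}$, one can attach to a vertex $v$ exactly $k$ leaves in $S$, each with error at most $\beta$, so that \eqref{eq:dp} holds on the new edges if and only if the distribution at $v$ is $x$.
\end{lemma}

\begin{IEEEproof}
We have $g(\log\sqrt{k-1})=2\beta_q<2\beta$. Choose a rational $\lambda$ with $1<\lambda<2k-1$ and $g_0:=g(\log\lambda)<2\beta$. For $j=2,\dots,q$, attach a leaf by an edge of level $\log\lambda$. Give it probability $\lambda x_j$ at $j$, probability $x_i/\lambda$ at each other wrong answer $i$, and the remainder at $1$. Leaf $j$ forces the probability of $j$ at $v$ to be at least $x_j$, and any other leaf forces it to be at most $x_j$. So only $x$ is possible at $v$.

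Conversely, $x$ satisfies the constraints for the wrong answers. For $x=x^*$, each leaf has error $g_0/2<\beta$, and its probability of answer $1$ is $(2-g_0)x_1$. We have $2-g_0<\lambda$ because $g_0>1/\lambda>2-\lambda$. We have $2-g_0>1/\lambda$ because this is equivalent to $(\lambda-1)(\lambda-2k+1)<0$. These strict inequalities persist near $x^*$.
\end{IEEEproof}

A vertex with such leaves is an \emph{anchor}. Shrink $\mathcal{N}$ so that all entries of its members exceed $1/(4k)$. Fix a rational $\pi\in\mathcal{N}$ with \emph{every entry less than $1/2$}.

\emph{Nodes.} The vertices outside $S$, including anchors, are called nodes. A node $v$ has a rational \emph{label} $\mu\in(0,\infty)^q$. Let $x^\mu$ be the distribution proportional to $(\mu_j\pi_j)_{j\in Q}$. We describe the unknown distribution at $v$ by coordinates $\eta(v)$, writing
\begin{equation}\label{eq:eta}
P_j(v)=x^\mu_j\big(1+\eta_j(v)/\pi_j\big).
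\end{equation}
These entries sum to one exactly when
\begin{equation}\label{eq:node}
\textstyle\sum_{j}\mu_j\eta_j(v)=0.
\end{equation}

\emph{Links.} Let $v,w$ have labels $\mu,\nu$. Suppose that $K=x^\nu_j/x^\mu_j>1$ and that $1/K<x^\nu_i/x^\mu_i<K$ for all $i\neq j$. An edge of level $\log K$ between them is then a \emph{$j$-link from $v$ to $w$}. Its constraint $P_j(w)\leq KP_j(v)$ is exactly
\begin{equation}\label{eq:link}
\eta_j(w)\leq\eta_j(v).
\end{equation}
Its other $2q-1$ constraints are strict at $\eta=0$.

Suppose that $\nu$ is obtained from $\mu$ by multiplying coordinate $j$ by $\omega>1$, and put $z=1+(\omega-1)x^\mu_j$. The ratio at $j$ is $\omega/z$, and all other ratios are $1/z$. So a $j$-link is available when $\omega>z^2$, that is, when
\begin{equation}\label{eq:available}
2x^\mu_j+(\omega-1)(x^\mu_j)^2<1.
\end{equation}
Since every $\pi_j<1/2$, we can fix a rational $\rho>1$ such that $x^\mu\in\mathcal{N}$ and \eqref{eq:available} holds for all $j$, all $\mu\in[\rho^{-3},\rho^3]^q$ and all $\omega\in(1,\rho^2]$.

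\emph{Pins.} Let $v$ have a label in $[\rho^{-2},\rho^2]^q$. Add two anchors with $\eta=0$, whose labels are obtained by multiplying coordinate $j$ of that label by $\rho$ and by $\rho^{-1}$. Joining them to $v$ by $j$-links imposes $\eta_j(v)=0$. We say that coordinate $j$ is \emph{pinned}.

\emph{Main nodes.} Fix a rational $\kappa>0$ with $[1-\kappa,1+\kappa]\subseteq[\rho^{-2},\rho^2]$. A \emph{main node} has a label $(\gamma,1,\dots,1)$ with $|\gamma-1|\leq\kappa$, and all its coordinates $j>3$ are pinned. Its equation \eqref{eq:node} reads $\gamma\eta_1+\eta_2+\eta_3=0$.

Consider the finitely many links between the label $\mathbf{1}$ and a label obtained from it by multiplying one coordinate by $\rho^{\pm1}$ or $\rho^{\pm2}$. Being a link is an open condition on the labels. We take $\kappa$ so small that each of these links remains available, with the same index and direction, when $\mathbf{1}$ is replaced by the label of any main node.

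By the \emph{linear conditions} of a construction we mean \eqref{eq:node} at its nodes, \eqref{eq:link} on its links, and the prescribed values at its anchors.

\begin{lemma}\label{lem:wire}
Let $v,w$ be distinct main nodes, let $j,j'\in\{1,2,3\}$, and let $s,s'\in\{\pm1\}$. One can add $\mathcal{O}(1)$ nodes and links whose linear conditions imply
\begin{equation}\label{eq:wire}
s'\eta_{j'}(w)\leq s\,\eta_j(v).
\end{equation}
Conversely, if \eqref{eq:wire} holds, these conditions can be met with all new coordinates at most $\rho^4|\eta_j(v)|$ in absolute value.
\end{lemma}

\begin{IEEEproof}
Arrange the six pairs of an index and a sign in the cycle
\[
(1,+),\ (2,-),\ (3,+),\ (1,-),\ (2,+),\ (3,-).
\]
Consecutive pairs have different indices and opposite signs. Follow the cycle from $(j_1,s_1)=(j,s)$ to $(j_n,s_n)=(j',s')$, with $6\leq n\leq11$. Each pair occurs once or twice.

Put $\mu^0=\mathbf{1}$. Obtain $\mu^i$ from $\mu^{i-1}$ by multiplying coordinate $j_i$ by $\rho^{2s_i}$ if $(j_i,s_i)$ occurs once, and by $\rho^{s_i}$ if it occurs twice. Then $\mu^n=\mathbf{1}$, and all $\mu^i$ lie in $[\rho^{-2},\rho^2]^q$.

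Let $v_0=v$ and $v_n=w$. For $0<i<n$, create a node $v_i$ with label $\mu^i$, and pin all its coordinates except $j_i$ and $j_{i+1}$. For $1\leq i\leq n$, add a $j_i$-link from $v_{i-1}$ to $v_i$ if $s_i=1$, and from $v_i$ to $v_{i-1}$ otherwise. In both cases \eqref{eq:link} reads
\begin{equation}\label{eq:step}
s_i\eta_{j_i}(v_i)\leq s_i\eta_{j_i}(v_{i-1}).
\end{equation}

Step $i$ changes only coordinate $j_i$, so we may define
\[
c_i=\frac{\mu^i_{j_i}}{\mu^i_1\mu^i_2\mu^i_3}
=\frac{\mu^{i-1}_{j_i}}{\mu^{i-1}_1\mu^{i-1}_2\mu^{i-1}_3}.
\]
Here $c_1=c_n=1$ and $c_i\geq\rho^{-4}$. For $0<i<n$, given the pins, \eqref{eq:node} at $v_i$ is equivalent to
\[
c_is_i\eta_{j_i}(v_i)=c_{i+1}s_{i+1}\eta_{j_{i+1}}(v_i).
\]
Call this common value $y_i$, and put $y_0=s\eta_j(v)$ and $y_n=s'\eta_{j'}(w)$. Multiplied by $c_i$, inequality \eqref{eq:step} becomes $y_i\leq y_{i-1}$. This proves \eqref{eq:wire}. For the converse, take $y_i=y_0$ for $0<i<n$.
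\end{IEEEproof}

Two applications of Lemma \ref{lem:wire} impose an equality $\eta_{j'}(w)=\pm\eta_j(v)$, with either sign.

All links used in pins and in Lemma \ref{lem:wire} come from finitely many families with the parameter $\gamma\in[1-\kappa,1+\kappa]$. By compactness, there is a rational $\sigma>0$ with the following property. If the linear conditions hold and all $|\eta_j(v)|\leq\sigma$, then all vectors \eqref{eq:eta} lie in $\mathcal{N}$, and \eqref{eq:dp} holds in full on every link.

\begin{IEEEproof}[Proof of Theorem \ref{thm:lp}]
\emph{Scaling.} Let the system be $\sum_i a_{hi}t_i\leq b_h$ for all $h$. We may assume that its matrix has no zero row or column. Put
\[
M=\prod_h\Big(|b_h|+\sum_i|a_{hi}|\Big),\qquad\tau=\sigma\rho^{-4}.
\]
A feasible system has a solution with all $|t_i|\leq M$. To see this, apply Cramer's rule to the equations of a minimal face, and bound each numerator by the product of the $1$-norms of its rows.

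Put $\alpha_{hi}=\kappa a_{hi}/M$ and $b'_h=\kappa\tau b_h/M^2$. Rescaling the variables by $\tau/M$ gives the equivalent system
\begin{equation}\label{eq:scaled}
\textstyle\sum_i\alpha_{hi}t_i\leq b'_h\quad\text{for all }h.
\end{equation}
It has $\sum_i|\alpha_{hi}|\leq\kappa<1$ and $|b'_h|\leq\tau$. If it is feasible, it has a solution with all $|t_i|\leq\tau$.

\emph{Three-term equations.} For each nonzero $\alpha_{hi}$, introduce a variable $z_{hi}$ with the equation
\[
(1+\alpha_{hi})t_i+(-t_i)+(-z_{hi})=0.
\]
Introduce variables for the partial sums of the $z_{hi}$ in each row, using equations of the form $z+z'+(-z'')=0$. Then \eqref{eq:scaled} says that the variable for the full sum of row $h$ is at most $b'_h$. There are $\mathcal{O}(N)$ variables and equations. If all $|t_i|\leq\tau$, then every variable has absolute value at most $\tau$.

\emph{The graph.} Represent each variable by the coordinate $\eta_1$ of its own main node with $\gamma=1$. For each equation, create a main node with $\gamma=1+\alpha_{hi}$ or $\gamma=1$, as appropriate. Use Lemma \ref{lem:wire} to equate its first three coordinates to the three signed variables in the equation. For each row $h$, create a main node with $\gamma=1$ that is an anchor with $\eta=(b'_h,-b'_h,0,\dots,0)$. Use Lemma \ref{lem:wire} to bound the full sum of the row by its first coordinate.

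If the graph is disconnected, join its components by edges of level $\log(4k)$ between anchors. These edges satisfy \eqref{eq:dp} for any two members of $\mathcal{N}$. The set $S$ consists of the leaves from Lemma \ref{lem:anchor}, so the rim error is at most $\beta$. The graph has size $\mathcal{O}(N)$. Its data are rationals of polynomial size, computed in $\mathcal{O}(N)$ operations.

\emph{Correctness.} A DP extension satisfies all the linear conditions, and so it yields a solution of \eqref{eq:scaled}. Conversely, take a solution with all $|t_i|\leq\tau$. At the node of a variable with value $z$, set $\eta=(z,-z,0,\dots,0)$. At the node of an equation, use its three signed variables, followed by zeros. Lemma \ref{lem:wire} supplies the remaining coordinates, all at most $\rho^4\tau=\sigma$ in absolute value. By the choice of $\sigma$ and by Lemma \ref{lem:anchor}, formula \eqref{eq:eta} defines a DP extension.
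\end{IEEEproof}

\end{document}
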